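# ON ESTIMATING FROM FEW POINTS THE DISTANCE OF A FUNCTION FROM THE SUMS OF FUNCTIONS OF FEWER VARIABLES

Claude

*Autonomous unpublished manuscript*

**1. The problems.** Let $S=S_1\times\dots\times S_k$ be a product of nonempty sets. Let $\mathcal T=\{T_1,\dots,T_l\}$, $l\ge2$, be a family of subsets of $[k]=\{1,\dots,k\}$, none containing another. Write $x_A$ for the coordinates of $x\in S$ with indices in $A$, and let $V=V(\mathcal T)$ be the space of all sums
$$w(x)=f_1(x_{T_1})+\dots+f_l(x_{T_l})$$
with arbitrary real functions $f_j$. For bounded $z$ put $\|z\|=\sup|z|$ and
$$\mu[z]=\inf_{w\in V}\|z-w\|.$$

A *permissible array* $p$ is a finite nonempty list of points of $S$, repetitions allowed, each carrying a sign. We require that for every $j$ the positive and negative points can be paired so that partners have the same $x_{T_j}$. Let $\pi_p[z]$ be the mean of the signed values of $z$ on $p$, and let $\pi_r[z]$ be its supremum over arrays of at most $r$ points. Since $\pi_p$ vanishes on $V$, we have $\pi_r[z]\le\mu[z]$.

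For sums $f(x)+g(y)$, Diliberto and Straus [3] proved that $\pi_r[z]\to\mu[z]$. Their proof, by a leveling process, gives a relative error $O(1/r)$ whatever the function and the sets. They asserted that the argument extends to every $\mathcal T$, but Aumann [1] and Medvedev [10] showed that the process can fail for three summands. The limit formula survives by duality (Golomb [6], Ismailov [8]; see [9] and Lemma 1). That proof, however, gives no uniform bound for the size of the array, and for discontinuous $z$ it does not produce measurable summands. Two questions remain.

*Problem (A): Find the infimum $\gamma(\mathcal T)$ of the numbers $\kappa$ for which there is an $r$ such that $\mu[z]\le\kappa\,\pi_r[z]$ for all sets $S_v$ and all bounded $z$.*

*Problem (B): Let $\mu'[z]$ be defined like $\mu[z]$, but with universally measurable $f_j$. Find the least $\beta(\mathcal T)$ such that $\mu'[z]\le\beta(\mathcal T)\,\mu[z]$ for all Polish spaces $S_v$ and all bounded Borel $z$.*

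We shall prove that each of these constants equals 1 exactly when $l=2$. For sums of $k$ functions of one variable, both equal $2-2/k$. For sums $f(x_1,x_2)+g(x_1,x_3)+h(x_2,x_3)$, both equal 2. Thus the two spatial examples of [3], the coordinate axes and the coordinate planes, have the constants $4/3$ and $2$.

We also determine $\gamma$ up to an absolute factor in two further cases. For sums of functions of $d\le k/2$ variables its order is $2^d\binom kd/k$. For sums over the edges of a graph its order is the arboricity of the graph. For an arbitrary family we determine both constants within a factor $2k$.

The closest earlier results known to us are qualitative. Sternfeld [15] showed that finitely supported measures do not suffice to decide whether a sum of three algebras on a compact space is the whole space of continuous functions. Petrache [12] showed that finite rearrangements do not characterize optimal transport plans with three marginals, for a cost taking infinite values. The analogue of Problem (A) for Whitney extension was considered by Fefferman and Klartag [4], who showed that the constant there can exceed 1.

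**2. The role of finite grids.** An *$r$-grid* is a product of nonempty subsets of the $S_v$, each with at most $r$ elements. Let $\mu_r[z]$ be the supremum of the errors of the restrictions of $z$ to $r$-grids. When an auxiliary family $\mathcal U$, possibly with a single member, replaces $\mathcal T$, we write $\mu[z;\mathcal U]$ and $\mu_r[z;\mathcal U]$.

Fix $t\in S$, and let $x^A$ agree with $x$ on $A$ and with $t$ elsewhere. A *box operator* is a map of the form $Qz(x)=\sum_Aq_Az(x^A)$, and its *weight* is $|Q|=\sum|q_A|$. An example is
$$\Delta_Az(x)=\sum_{B\subset A}(-1)^{|A\setminus B|}z(x^B),\qquad\text{for which}\qquad z(x^A)=\sum_{B\subset A}\Delta_Bz(x).\tag{1}$$

Call $A$ a *face* if it lies in some $T_j$. If $w\in V$ and $A$ is not a face, then $\Delta_Aw=0$. Hence the sum $P$ of the $\Delta_A$ over all faces is a projection onto $V$. Explicitly,
$$Pz(x)=\sum_{A\text{ a face}}c_Az(x^A),\qquad c_A=\sum_{B\supset A,\ B\text{ a face}}(-1)^{|B\setminus A|}.$$
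We put $\lambda=\lambda(\mathcal T)=\sum|c_A|$. Since $c_{T_j}=1$, we have $\lambda\ge l$.

The first lemma is standard.

LEMMA 1. *We have $\pi_r\le\mu_r\le\pi_{r'}$, where $r'$ depends only on $r$, $k$ and $\mathcal T$. Moreover $\mu[z]=\sup_r\mu_r[z]$, and $\mu[z]$ is attained with summands bounded by $2\lambda\|z\|$.*

*Proof.* An array of $r$ points lies in an $r$-grid, so $\pi_r\le\mu_r$.

On a finite grid the error is the maximum of $\sum\nu(x)z(x)$ over the polytope of those $\nu$ which annihilate $V$ and satisfy $\sum|\nu(x)|\le1$. A nonzero vertex of this polytope is rational and has norm 1, so it is the functional $\pi_p$ of an array. For given $r$ only finitely many polytopes occur. This gives $r'$.

Let $c=\sup_r\mu_r[z]\le\|z\|$. On any finite grid containing $t$ there is a $w\in V$ with $|z-w|\le c$, and the formula $w=Pw$ supplies summands bounded there by $2\lambda\|z\|$. The systems $(f_j)$ with this bound form a compact space under pointwise convergence. The conditions $|z(x)-\sum f_j(x_{T_j})|\le c$ are closed, and any finite number of them can be met. Hence all can be met.

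We may therefore replace $\pi_r$ by $\mu_r$ in Problem (A).

LEMMA 2. *If a box operator $Q$ maps $V(\mathcal T)$ into $V(\mathcal U)$, then $\mu_r[Qz;\mathcal U]\le|Q|\,\mu_{r+1}[z]$. If $Q$ annihilates $V(\mathcal T)$, then $\|Qz\|\le|Q|\,\mu_2[z]$.*

*Proof.* Enlarge a given $r$-grid by the coordinates of $t$, and take $w\in V$ with $|z-w|\le\mu_{r+1}[z]$ on the enlarged grid. Then $|Qz-Qw|\le|Q|\,\mu_{r+1}[z]$ on the original grid. For the second assertion take $r=1$.

Our upper bounds will come from cutting a large array at random into small ones, and from box operators. For the lower bounds we shall construct large arrays whose small parts resemble trees or pieces of the hyperbolic plane.

**3. The main theorem.** A family is a *sunflower* if all the intersections $T_i\cap T_j$, $i\ne j$, are the same set. Disjoint families are sunflowers, and so are families with at most two members.

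THEOREM 1. *The constant $\gamma=\gamma(\mathcal T)$ has the following properties.*

(a) *Always $\gamma\ge2-2/l$, and equality holds for sunflowers. In particular $\gamma=1$ if and only if $l=2$.*

(b) *If $k=3$ and $\mathcal T=\{\{1,2\},\{1,3\},\{2,3\}\}$, then $\gamma=2$.*

(c) *If $\mathcal T$ consists of all $d$-subsets of $[k]$, where $1\le d\le k/2$, then*
$$\frac14\cdot\frac{2^d}{k}\binom kd\ \le\ \gamma\ \le\ 505\cdot\frac{2^d}{k}\binom kd .$$

(d) *Let $\mathcal T$ be the edge set of a graph, and let $\rho=\max_{W\neq\emptyset} e(W)/|W|$, where $e(W)$ counts the edges inside $W\subset[k]$. Then $\rho/2\le\gamma\le340\rho$.*

(e) *Always $(1+\lambda)/(2k)\le\gamma\le1+\lambda$.*

In this section we prove the upper bounds. The one in (e) is Lemma 2 with $Q=I-P$. The one in (a) follows from the next result.

LEMMA 3. *If $\mathcal T$ is a sunflower, $n\ge1$, and $r=4n(l-1)+2$, then*
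$$\mu[z]\le\Big(2-\frac2l+\frac1{ln}\Big)\pi_r[z].$$

*Proof.* By Lemma 1 it suffices to estimate $\pi_p[z]$ for an arbitrary array $p$. Let $C$ be the common intersection. Splitting $p$ according to the value of $x_C$, we may suppose that this value is constant.

Write the points of $p$ as $x(\omega)$, where $\omega\in\Omega_+\cup\Omega_-$ according to sign. Let $\sigma_j$ be an involution of the indices which gives the pairing for $T_j$. We read $j$ modulo $l$.

For each $j$, independently, choose $\omega^j_1$ uniformly from $\Omega_+$. Apply $\sigma_j,\sigma_{j+1},\sigma_j,\dots,\sigma_j$ in turn to obtain a path $\omega^j_1,\dots,\omega^j_{2n}$. Then $\omega^j_m$ is uniformly distributed among the indices of sign $(-1)^{m+1}$.

We close these paths with points $y^{c,m}$ of sign $(-1)^m$. For every $j$, the point $y^{c,m}$ agrees with $x(\omega^j_m)$ on $T_{j+c}$; coordinates lying in no $T_j$ are taken from $t$. This is consistent because the sets $T_j\setminus C$ are disjoint. We use all pairs $(c,m)$ with $2\le c\le l-1$ and $1\le m\le2n$, together with $(1,1)$ and $(1,2n)$.

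The paths and the closing points form a list of $2nl+2n(l-2)+2=r$ points. It is permissible, since for $T_i$ we can pair its points as follows.

- The points of path $i$ are paired by $\sigma_i$.
- The points of path $i-1$ are paired by $\sigma_i$, except for its ends, which are paired with $y^{1,1}$ and $y^{1,2n}$.
- For $2\le c\le l-1$, the $m$th point of path $i-c$ is paired with $y^{c,m}$.

The blocks $T_j\setminus C$ of a closing point come from different paths, so they are independent. The law of $x(\omega)_{T_j}$ is the same for $\omega$ uniform in $\Omega_+$ as for $\omega$ uniform in $\Omega_-$. Hence all closing points have the same law. Their signs add to zero, so they contribute nothing to the expected signed sum of $z$ over the list.

The paths contribute $2nl\,\pi_p[z]$. Therefore $2nl\,\pi_p[z]\le r\,\pi_r[z]$, which proves the lemma.

In particular, arrays of $4l-2$ points determine the error for a sunflower within a factor 2. For a family with one member the error equals $\pi_2$. Since a sunflower has at most $k$ members,
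$$\mu[z;\mathcal U]\le2\mu_{4k}[z;\mathcal U]\qquad\text{for every sunflower }\mathcal U.\tag{2}$$

*The upper bound in* (b). The operator
$$Qz=z-z(t_1,x_2,x_3)\tag{3}$$
has weight 2 and maps $V$ into $V(\mathcal U)$, where $\mathcal U=\{\{1,2\},\{1,3\}\}$. Also $z-Qz\in V$. By Lemmas 2 and 3,
$$\mu[z]\le\mu[Qz;\mathcal U]\le(2+1/n)\,\mu_{4n+3}[z].$$

*The upper bound in* (c). By Pikhurko [13, Theorem 1.1], for $1\le j\le d$ there is a family $\mathcal C_j$ of $(j-1)$-subsets of $[k]$ such that every $j$-subset contains one of them, and
$$|\mathcal C_j|\le\frac7j\binom k{j-1}=\frac7{k-j+1}\binom kj\le\frac{14}k\binom kd .$$
(For $j=1$ take $\{\emptyset\}$.) Assign each $j$-subset to a member of $\mathcal C_j$ which it contains. For $C\in\mathcal C_j$ let $E(C)$ be the set of $v\notin C$ for which $C\cup\{v\}$ is assigned to $C$, and discard $C$ if this set is empty.

Let $J$ contain each element of $E(C)$ independently with probability $\theta$. By (1),
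$$Q_{C,\theta}z(x):=\mathbf E\sum_{B\subset C}(-1)^{|C\setminus B|}z(x^{B\cup J})=\sum_{A\subset E(C)}\theta^{|A|}\Delta_{C\cup A}z(x).$$
This operator has weight at most $2^{j-1}$. For $z\in V$ the right side is a polynomial in $\theta$ of degree at most $m=d-j+1$.

For polynomials $q$ of that degree, Markov's inequality gives $|q'(0)|\le2m^2\max_{[0,1]}|q|$. Hence there is a signed measure $\tau$ on $[0,1]$, of total variation at most $2m^2$, with $\int q\,d\tau=q'(0)$ for all such $q$. The box operator $Q_C=\int Q_{C,\theta}\,d\tau(\theta)$ has weight at most $2^jm^2$, and
$$Q_Cw=\sum_{v\in E(C)}\Delta_{C\cup\{v\}}w\qquad(w\in V).$$
The sets $C\cup\{v\}$ form a sunflower of faces. By (2) and Lemma 2, $\mu[Q_Cz]\le2|Q_C|\,\mu_{4k+1}[z]$.

The operator $z\mapsto z-z(t)-\sum_CQ_Cz$ annihilates $V$. A second use of Lemma 2 gives $\gamma\le2+3\sum_C|Q_C|$. Finally,
$$\sum_C|Q_C|\le\frac{14}k\binom kd2^d\sum_{m\ge1}m^22^{1-m}=168\cdot\frac{2^d}k\binom kd .$$
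Since $2^d\binom kd/k\ge2$, the bound follows.

*The upper bound in* (d). Let $F$ be a *star forest*, that is, a union of vertex-disjoint stars $F_i$. We first show that for bounded $y$
$$\mu[y;F]\le8\mu_{4k}[y;F].\tag{4}$$
Put $c=\mu_{4k}[y;F]$. Apply (2) to the family of vertex sets of the stars. This gives bounded functions $g_i$ of the variables of $F_i$ with $\|y-\sum g_i\|\le2c$, so that $\mu_{4k}[\sum g_i;F]\le3c$.

An error of approximation is half the least oscillation of a remainder, and oscillations of functions of disjoint sets of variables add. Hence $\sum_i\mu_{4k}[g_i;F_i]\le3c$. Each star is a sunflower, so $\sum_i\mu[g_i;F_i]\le6c$. This proves (4).

Every subgraph of our graph has a vertex of degree at most $2\rho$. Its edges can therefore be divided into at most $2\rho$ forests, and so, by parity of depth, into $n\le4\rho$ star forests.

For one such $F$, form a random set $B$ by including the vertex set of each star independently with probability $\frac12$. Form $B'$ by including each center, and the whole set of leaves of each star, all independently with probability $\frac12$. For $|A|\le2$, the difference $\Pr(A\subset B)-\Pr(A\subset B')$ is $\frac14$ if $A\in F$ and is 0 otherwise. Let $J$ be a uniformly random subset of $[k]$, and put
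$$Q_Fz(x)=4\,\mathbf E\,[z(x^B)-z(x^{B'})],\qquad Q_0z(x)=4\,\mathbf E\,z(x^J)-z(x)-3z(t).$$
These operators have weight at most 8. By (1), for $w\in V$,
$$Q_Fw=\sum_{A\in F}\Delta_Aw,\qquad Q_0w=\sum_{\{v\}\text{ a face}}\Delta_{\{v\}}w .$$

Thus $z\mapsto z-z(t)-Q_0z-\sum_FQ_Fz$ annihilates $V$ and has weight at most $10+8n$. By Lemma 2, (2) and (4),
$$\gamma\le(10+8n)+16+64n\le26+288\rho\le340\rho,$$
since $\rho\ge\frac12$.

**4. Arrays which are locally trees.** We next prove the lower bounds in (a), (c), (d) and (e).

Let $G$ be a group generated by distinct involutions $\sigma_1,\dots,\sigma_l$. For $\alpha\subset[l]$ let $G_\alpha$ be the subgroup generated by the $\sigma_j$ with $j\in\alpha$. A *coset cycle* of length $n\ge2$ is a cyclic sequence $(g_i,\alpha_i)$, $i\in\mathbb Z/n$, such that
$$g_{i+1}\in g_iG_{\alpha_i},\qquad g_iG_{\alpha_{i-1}\cap\alpha_i}\cap g_{i+1}G_{\alpha_i\cap\alpha_{i+1}}=\emptyset .$$
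We use the following theorem of Otto ([11]; see also [2, Lemma 3.3]): *For every finite $G$ as above and every $N$, there is a finite group of the same kind which has no coset cycle of length at most $N$ and which maps homomorphically onto $G$, generator to generator.*

Starting from $(\mathbb Z/2)^l$, we obtain a tower of finite groups $G^{(N)}$, $N\ge2$, where $G^{(N)}$ has no coset cycle of length at most $N$. Let $G^{(\infty)}$ be the inverse limit, in which $G_\alpha$ denotes the closed subgroup generated. It has no coset cycle at all, because disjoint compact sets have disjoint images in $G^{(N)}$ for large $N$.

For the rest of this section $G=G^{(N)}$ with $2\le N\le\infty$. There is a continuous character $s:G\to\{\pm1\}$ with $s(\sigma_j)=-1$ for all $j$. Put $H_j=G_{[l]\setminus\{j\}}$. The next lemma follows Otto's passage from groups to chordal graphs.

LEMMA 4. (i) $G_\alpha\cap G_{\alpha'}=G_{\alpha\cap\alpha'}$.

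(ii) *The graph joining each $g$ to $g\sigma_1,\dots,g\sigma_l$ has no cycle of length at most $N$.*

(iii) *If $D\subset G$ is finite and nonempty, and $l|D|\le N$, then $D\cap gH_j=\{g\}$ for some $g\in D$ and some $j$.*

*Proof.* An element $g$ violating (i) gives the coset cycle $(1,\alpha),(g,\alpha')$. A cycle as in (ii) is a coset cycle with one-element sets $\alpha_i$.

For (iii), form a graph whose vertices are the cosets $gH_j$, $g\in D$, each labeled by its $j$. Join two vertices when the cosets meet. Suppose that $(v_i)$ is a chordless cycle of length at least 4, with $v_i$ a coset of $G_{\alpha_i}$, and choose $g_i\in v_{i-1}\cap v_i$. Then
$$g_iG_{\alpha_{i-1}\cap\alpha_i}\subset v_{i-1},\qquad g_{i+1}G_{\alpha_i\cap\alpha_{i+1}}\subset v_{i+1}.$$
Since $v_{i-1}$ and $v_{i+1}$ are disjoint, we have a coset cycle of length at most $l|D|$, which is impossible.

The graph is therefore chordal. By Dirac's theorem it has a vertex $gH_j$ whose neighbors are mutually adjacent. Let $g'\in D\cap gH_j$. For $i\ne j$, both $gH_i$ and $g'H_i$ are neighbors of this vertex, so they meet and hence coincide. Thus $g^{-1}g'\in\bigcap_iH_i$, and $g'=g$ by (i).

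Now put $\alpha(v)=\{j:v\in T_j\}$ and
$$S_v=G/G_{\alpha(v)},\qquad x(g)=\big(gG_{\alpha(v)}\big)_{v\in[k]}\in S .$$
By (i), $x(g)_A=x(g')_A$ exactly when $g^{-1}g'\in G_{\{j:\,A\subset T_j\}}$. For $A=T_j$ this means $g'\in\{g,g\sigma_j\}$. If $A$ is not a face, it means $g'=g$.

For finite $N$, the points $x(g)$ with the signs $s(g)$ thus form a permissible array. The following lemma therefore proves the lower bounds in (a) and (e).

LEMMA 5. *Let $\kappa$ be $2-2/l$ or $(1+\lambda)/(2k)$. There is a bounded Borel function $z$ on $S$ such that $z(x(g))=\kappa s(g)$ for all $g$, and $\mu_r[z]\le1$ whenever $N\ge l(2r)^k$.*

*Proof.* Let first $\kappa=2-2/l$, and let $z$ vanish except at the points $x(g)$. Given an $r$-grid $Y$, the set $D=\{g:x(g)\in Y\}$ has at most $r^k$ elements. By Lemma 4(ii) it spans a forest. Choose a root in each tree.

To each pair $\{g,g\sigma_j\}$ which meets $D$ we assign an *owner*: the parent if both members lie in $D$, and the member lying in $D$ otherwise. At the argument $x(g)_{T_j}$, which determines the pair, let $f_j$ equal $s(\text{owner})/l$. Let $f_j$ vanish at all other arguments.

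The sum $w$ of the $f_j$ satisfies $|w|\le1$. Each $g\in D$ owns at least $l-1$ of its $l$ pairs, so $s(g)w(x(g))$ is $1$ or $1-2/l$. Hence $|z-w|\le1$ on $Y$.

Now let $\kappa=(1+\lambda)/(2k)$. Define $\varphi(A)=-\operatorname{sgn}c_A$ on faces, $\varphi([k])=1$, and $\varphi(A)=0$ for all other $A$. Write $\varphi(A)=\sum_{B\subset A}b_B$. By Möbius inversion the sum of the $b_B$ over all faces is $\sum c_A\varphi(A)=-\lambda$. Their sum over the non-faces is therefore $1+\lambda$.

Let $\chi_{g,B}(x)$ be 1 if $x_B=x(g)_B$ and 0 otherwise, and put
$$z=\frac1{2k}\sum_{B\text{ not a face}}b_B\sum_{g\in G}s(g)\chi_{g,B}.$$
At any point the inner sum has at most one nonzero term. It follows that $z(x(g))=\kappa s(g)$. Here, as in the first case, $z$ is a finite combination of indicator functions of compact sets.

Given an $r$-grid $Y$, let $D$ consist of those $g$ for which some $\chi_{g,B}$, with $B$ not a face, is not identically zero on $Y$. Then $|D|\le(2r)^k$. By repeated use of Lemma 4(iii), choosing the last element first, we can list $D$ as $g_1,\dots,g_n$ and find indices $j(m)$ such that $g_mH_{j(m)}$ contains no earlier element.

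For $x\in Y$ let $A_m=\{v:g_m\in x_v\}$, and put
$$e(x)=\frac1{2k}\sum_{m=1}^ns(g_m)\big[\varphi(A_m)-\varphi(A_m\cap T_{j(m)})\big].$$
We have $\varphi(A_m)=\sum_Bb_B\chi_{g_m,B}(x)$, and the terms in which $B$ is a face belong to $V$. Also $\varphi(A_m\cap T_{j(m)})$ depends only on $x_{T_{j(m)}}$. Hence $z-e$ agrees on $Y$ with an element of $V$.

It remains to bound $e$. If its $m$th term is not zero, there is a $v\in A_m\setminus T_{j(m)}$. Then $j(m)\notin\alpha(v)$, so
$$x_v=g_mG_{\alpha(v)}\subset g_mH_{j(m)}.$$
Thus $g_m$ is the first element of $D$ in the coset $x_v$. Each $v$ can serve for only one $m$, so at most $k$ terms are nonzero. Therefore $|e|\le1$, and the lemma is proved.

*The lower bound in* (c). For a face $A$ with $a$ elements,
$$|c_A|=\Big|\sum_{i=0}^{d-a}(-1)^i\binom{k-a}i\Big|=\binom{k-a-1}{d-a}\ge\frac12\binom{k-a}{d-a}.$$
Hence $\lambda\ge\frac12\sum_a\binom ka\binom{k-a}{d-a}=2^{d-1}\binom kd$, and we apply (e).

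*The lower bound in* (d). Let $W$ attain $\rho$. Since $\gamma\ge1$, we may suppose that $e(W)\ge2$. Take $S_v$ to be a single point for $v\notin W$. This shows that $\gamma(\mathcal T)\ge\gamma(\mathcal U)$, where $\mathcal U$ is the family of maximal sets among the $T_j\cap W$, in $|W|$ variables. As $\lambda(\mathcal U)\ge e(W)$, the bound follows from (e).

**5. The case of the three coordinate planes.** It remains to prove $\gamma\ge2$ in (b). We use the boundedness of the area of hyperbolic triangles, an idea familiar from bounded cohomology [7].

Let $a(p,q,u)$ be the signed area of a triangle in the hyperbolic plane, divided by $\pi$. Then $|a|\le1$, and for every point $o$
$$a(p,q,u)=a(p,q,o)+a(q,u,o)+a(u,p,o).\tag{5}$$

Fix $m\ge4$ and $\epsilon>0$. Let $p_1p_2p_3$ be a positively oriented triangle with all angles $\pi/m$, so that $a(p_1,p_2,p_3)=1-3/m$. The reflections in its sides generate a group $\Gamma$, and the images of the triangle tile the plane. The vertices in $\Gamma p_i$ are said to be of type $i$.

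Choose a nonincreasing function $\psi:[0,\infty)\to[0,1]$ which equals 1 up to the side length of the triangle, vanishes from some $R$ on, and satisfies $\psi(u)-\psi(2u)\le\epsilon$. A function which decreases slowly and linearly in $\log u$ will do.

Let $r$ be given. The group $\Gamma$ is finitely generated and linear, hence residually finite. Only finitely many of its elements move some point of the triangle by at most $12rR$. So $\Gamma$ has an orientation-preserving normal subgroup of finite index whose nontrivial elements move every point by more than $12rR$. The quotient of the plane by this subgroup is a compact oriented tiled surface. Every ball of radius $3rR$ in it is isometric to a ball in the plane.

Let $S_i$ be the set of vertices of type $i$ of this surface, and define
$$z(x_1,x_2,x_3)=2\,\psi(\operatorname{diam}\{x_1,x_2,x_3\})\;a(x_1,x_2,x_3),\tag{6}$$
with $z=0$ when the diameter is at least $R$. List the vertices of each tile by type, and give the tile the sign of the resulting orientation. Adjacent tiles have opposite signs, so the tiles form a permissible array. Hence $\mu[z]\ge2(1-3/m)$.

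LEMMA 6. *The function* (6) *satisfies $\mu_r[z]\le1+\epsilon$.*

*Proof.* An $r$-grid involves at most $3r$ vertices. Divide them into clusters, the connected components for the relation of being at distance less than $R$. Each cluster lies in a ball of radius $3rR$, and we choose a point $o$ in each cluster. Put
$$F(p,q)=\psi(\operatorname{dist}(p,q))\,a(p,q,o)$$
if $p$ and $q$ lie in the same cluster, and $F(p,q)=0$ otherwise. Let
$$w=F(x_1,x_2)+F(x_2,x_3)+F(x_3,x_1).$$

If the three vertices are not in one cluster, then $z=0$ and at most one term of $w$ is nonzero. So $|z-w|\le1$.

Otherwise let $d_1\le d_2\le d_3$ be their mutual distances, let $\psi_i=\psi(d_i)$, and let $a_1,a_2,a_3$ be the corresponding terms of (5), with sum $a$. Then
$$z-w=2\psi_3a-\sum\psi_ia_i=\psi_3a-(\psi_1-\psi_3)a_1-(\psi_2-\psi_3)a_2 .$$
Since $d_3\le2d_2$, we have $\psi_2-\psi_3\le\epsilon$. Hence $|z-w|\le\psi_1+\epsilon\le1+\epsilon$.

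As $r$, $m$ and $\epsilon$ were arbitrary, Theorem 1 is proved.

**6. The discontinuous case.** We turn to Problem (B). In this section the $S_v$ are Polish spaces and $z$ is bounded and Borel.

THEOREM 2. *If the $T_j$ are pairwise disjoint, or if $l=2$, then $\beta(\mathcal T)=2-2/l$. For the family in Theorem* 1(b), *$\beta(\mathcal T)=2$. All the lower bounds of Theorem* 1, *and the upper bound in* (e), *hold with $\beta$ in place of $\gamma$.*

*The lower bounds.* Take $N=\infty$ in Lemma 5. Then $\mu[z]\le1$ by Lemma 1.

Suppose that $w$ has universally measurable summands and that $z-w$ is bounded. Writing $w=Pw$, we may take the summands bounded as well. The substitution $g\mapsto g\sigma_j$ preserves the Haar probability measure and $x(g)_{T_j}$, and it reverses $s(g)$. Hence $\int s(g)w(x(g))\,dg=0$, and
$$\|z-w\|\ge\int s(g)\,z(x(g))\,dg=\kappa .\tag{7}$$
This gives the lower bounds in (a) and (e). Those in (c) and (d) follow as before.

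For (b), let $G$ be the profinite completion of the group $\Gamma$ of Section 5. Let $s$ extend the orientation character, and let $\Gamma_i$ be the finite stabilizer of $p_i$. Put $S_i=G/\Gamma_i$ and $x(g)=(g\Gamma_1,g\Gamma_2,g\Gamma_3)$.

For $g$ with $s(g)=1$, identify $gh\Gamma_i$ with $hp_i$ for all $h\in\Gamma$. This divides the disjoint union of the $S_i$ into copies of the vertex set of the tiling, one for each coset $g\Gamma$. Each identification is unique up to an orientation-preserving isometry. Define $z$ by (6) when its three arguments lie in one copy, and by 0 otherwise.

This function is Borel. Indeed, it is constant on each of the countably many compact sets
$$\{(gh_1\Gamma_1,gh_2\Gamma_2,gh_3\Gamma_3):s(g)=1\},\qquad h_1,h_2,h_3\in\Gamma,$$
and it vanishes off their union. The proof of Lemma 6 applies to every finite grid, so $\mu[z]\le1+\epsilon$. Finally, (7) holds with $\kappa=2(1-3/m)$, the $\sigma_j$ now being the three reflections.

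*The upper bounds.* The bound $1+\lambda$ follows from $\|z-Pz\|\le(1+\lambda)\mu[z]$.

For the others, put $c=\mu[z]$. Let $K$ be the set of systems $f=(f_j)$ with $|f_j|\le2\lambda\|z\|$ and $\|z-\sum f_j\|\le c$. It is convex and compact under pointwise convergence, and it is nonempty by Lemma 1.

A *part* of $K$ is a set obtained from $K$ by finitely many operations of the following kinds:

1. intersecting a part with a half-space $\{f_j(\xi)\ge b\}$ or $\{f_j(\xi)\le b\}$, provided that the result is nonempty;
2. forming the average $\frac12(O'+O'')$ of two parts.

Every part is a compact convex subset of $K$. (Averages of slices are a known device in the geometry of Banach spaces; see [5].) For a part $O$, let $[L_j(\xi),U_j(\xi)]$ be the range of $f_j(\xi)$ on $O$.

LEMMA 7. *The functions $L_j$ and $U_j$ are universally measurable.*

*Proof.* By induction, $O$ is the set of combinations $\sum_{i\le n}\theta_if^i$ with fixed weights $\theta_i$, where $f^1,\dots,f^n\in K$ are subject to finitely many non-strict linear inequalities in finitely many of their values.

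Thus $U_j(\xi)<b$ means that these conditions are inconsistent with $\sum\theta_if^i_j(\xi)\ge b$. By compactness, the inconsistency already appears when the inequalities $|z(x)-\sum_hf^i_h(x_{T_h})|\le c$ are imposed at finitely many points $x^1,\dots,x^q$ only, the bound $2\lambda\|z\|$ being retained.

The resulting finite system is determined by the coincidences among the arguments which occur in it and by the numbers $z(x^1),\dots,z(x^q)$. For each pattern of coincidences, inconsistency is an open condition on these numbers. It is therefore a Borel condition on $(\xi,x^1,\dots,x^q)$.

Projecting and taking the union over $q$, we see that $\{U_j<b\}$ is analytic, and hence universally measurable. The same argument applies to $\{L_j>b\}$.

Let $l=2$ and $O=K$. At a given point $x$, a system which maximizes $f_1(x_{T_1})$ shows that $U_1+L_2\le z+c$. One which minimizes $f_2(x_{T_2})$ shows that $U_1+L_2\ge z-c$. Hence $\mu'[z]=\mu[z]$. For the family in (b), the operator (3) now gives
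$$\mu'[z]\le\mu'[Qz;\mathcal U]=\mu[Qz;\mathcal U]\le2\mu[z].$$

For disjoint families we need a part whose ranges are short. Put $\delta_j(O)=\sup_\xi\,(U_j(\xi)-L_j(\xi))$.

LEMMA 8. *If the $T_j$ are pairwise disjoint and $\epsilon>0$, there is a part $O$ with $\sum_j\delta_j(O)\le2c+4l\epsilon$.*

*Proof.* Choose $O$ so that $\sum_j\delta_j(O)$ exceeds its infimum over all parts by less than $\epsilon$, and write $\delta_j=\delta_j(O)$. Then every part $O'\subset O$ has $\delta_j-\epsilon<\delta_j(O')\le\delta_j$ for all $j$.

Start with $O'=O''=O$, and perform the following step for $j=1,\dots,l$. The part $\frac12(O'+O'')$ lies in $O$, so there is a $\xi_j$ for which the range of $f_j(\xi_j)$ on it is longer than $\delta_j-\epsilon$. This range is the average of the ranges on $O'$ and $O''$. Each of these is therefore longer than $\delta_j-2\epsilon$, and both lie in one interval of length $\delta_j$. Hence
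$$\max_{O'}f_j(\xi_j)-\min_{O''}f_j(\xi_j)\ge\delta_j-4\epsilon .$$
Replace $O'$ and $O''$ by the parts on which this maximum and this minimum are attained.

At the end choose $f'\in O'$ and $f''\in O''$. Since the $T_j$ are disjoint, there is an $x$ with $x_{T_j}=\xi_j$ for all $j$. Both $\sum f'_j(\xi_j)$ and $\sum f''_j(\xi_j)$ lie within $c$ of $z(x)$. Thus $\sum_j(\delta_j-4\epsilon)\le2c$, as required.

For this part let $m_j=\frac12(U_j+L_j)$ and $h_j=\frac12(U_j-L_j)$. Fix a point $x$ and an index $i$. Using systems in $O$ with $f_i=L_i$, and with $f_i=U_i$, at $x_{T_i}$, we find that at $x$
$$\Big|z-\sum_jm_j\Big|\le c+\sum_jh_j-2h_i .$$
Averaging over $i$ gives
$$\Big\|z-\sum_jm_j\Big\|\le c+\Big(1-\frac2l\Big)(c+2l\epsilon).$$
The $m_j$ are universally measurable by Lemma 7. Letting $\epsilon\to0$ completes the proof of Theorem 2.

**7. Further discussion of the constants.** The lower bounds of Theorem 1 do not depend on admitting irregular functions.

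COROLLARY. *The constant $\gamma(\mathcal T)$ is unchanged if Problem* (A) *is restricted to polynomials, of unrestricted degree, on $[0,1]^k$.*

*Proof.* Let $0<\kappa<\gamma$ and $r$ be given. By Lemma 1 there is a function $z$ on a finite grid with $\mu[z]>\kappa\mu_{2r}[z]$. Place the grid in the cube, and extend $z$ to $\tilde z$ by piecewise linear interpolation in each variable, constant beyond the extreme nodes.

This extension maps $V$ into $V$, and its values on an $r$-grid are convex combinations of values on a $2r$-grid of nodes. So $\mu_r[\tilde z]\le\mu_{2r}[z]$, while $\mu[\tilde z]\ge\mu[z]$. Both functionals are continuous in the uniform norm. Hence a polynomial close to $\tilde z$ satisfies $\mu>\kappa\mu_r\ge\kappa\pi_r$.

For three functions of one variable each, the constant of Theorem 2 is attained by a simple example. Let $S_1=S_2=S_3=SO(3)$, and let $a,b$ generate a free group of rotations. Put
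$$z(g,g,g)=1,\qquad z(g,ag,bg)=-1\qquad(g\in SO(3)),$$
and $z=0$ elsewhere. Join two of these points when they share a coordinate. Because $a$ and $b$ are free, the resulting graph is a forest of degree three. The first construction in Lemma 5, together with Lemma 1, gives $\mu[z]\le\frac34$. Integration against Haar measure gives $\mu'[z]=1$. The mechanism is that of the Banach–Tarski paradox.

In this example the inequality $\pi_r[z]\le\frac34$ is proved without the axiom of choice. The formula $\mu[z]=\sup_r\pi_r[z]$ for this one function therefore implies the existence of a nonmeasurable set. By Solovay's theorem [14], assuming the consistency of an inaccessible cardinal, the formula for bounded functions of three variables cannot be proved in Zermelo–Fraenkel set theory with dependent choice. The two-variable proof in [3] needs no choice. So no modification of the leveling process can yield a proof of the same kind for all bounded functions of three variables.

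Some questions remain open. For $d>k/2$ we have determined $\gamma$ only within a factor $2k$; for $d=k-1$, Theorem 1(e) gives $2^{k-1}/k\le\gamma\le2^k$. We have not proved the upper bounds in (c) and (d) for $\beta$ in general. Nor do we know whether the constant $2-2/l$ in Theorem 2 persists for $l\ge3$ if the summands are required to be Borel.

## REFERENCES

1. G. Aumann, *Über approximative Nomographie II*, Bayer. Akad. Wiss. Math.-Nat. Kl. S.-B. (1959), 103–109.
2. F. Canavoi and M. Otto, *Cayley structures and common knowledge*, arXiv:1909.11521.
3. S. P. Diliberto and E. G. Straus, *On the approximation of a function of several variables by the sum of functions of fewer variables*, Pacific J. Math. 1 (1951), 195–210.
4. C. Fefferman and B. Klartag, *An example related to Whitney extension with almost minimal $C^m$ norm*, Rev. Mat. Iberoam. 25 (2009), 423–446.
5. N. Ghoussoub, G. Godefroy, B. Maurey and W. Schachermayer, *Some topological and geometrical structures in Banach spaces*, Mem. Amer. Math. Soc., no. 378 (1987).
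6. M. Golomb, *Approximation by functions of fewer variables*, in On Numerical Approximation (R. E. Langer, ed.), Univ. of Wisconsin Press, 1959, 275–327.
7. M. Gromov, *Volume and bounded cohomology*, Publ. Math. IHÉS 56 (1982), 5–99.
8. V. E. Ismailov, *On the theorem of M. Golomb*, Proc. Indian Acad. Sci. Math. Sci. 119 (2009), 45–52.
9. S. Ya. Khavinson, *Best approximation by linear superpositions (approximate nomography)*, Transl. Math. Monographs 159, Amer. Math. Soc., 1997.
10. V. A. Medvedev, *Refutation of a theorem of Diliberto and Straus*, Math. Notes 51 (1992), 380–381.
11. M. Otto, *Highly acyclic groups, hypergraph covers, and the guarded fragment*, J. ACM 59 (2012); see also *Acyclicity in finite groups and groupoids*, arXiv:1806.08664.
12. M. Petrache, *Cyclically monotone non-optimal $N$-marginal transport plans and Smirnov-type decompositions for $N$-flows*, arXiv:1903.09817.
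13. O. Pikhurko, *Constructions of Turán systems that are tight up to a multiplicative constant*, arXiv:2406.07443.
14. R. M. Solovay, *A model of set-theory in which every set of reals is Lebesgue measurable*, Ann. of Math. 92 (1970), 1–56.
15. Y. Sternfeld, *Uniform separation of points and measures and representation by sums of algebras*, Israel J. Math. 55 (1986), 350–362.
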